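# Outlier-Robust Clustering of Non-Spherical Mixtures: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Kothari showed that a mixture of $k$ Gaussians separated in total variation distance can be clustered efficiently in the presence of adversarial outliers. We give a short, self-contained proof of this theorem and of its extension to mixtures of "reasonable" distributions. Given an $\epsilon$-corrupted sample of size $n\ge d^{\mathrm{poly}(k/\eta)}$, our algorithm runs in time $n^{\mathrm{poly}(k/\eta)}$ and misclassifies an $O(k\epsilon)+\eta$ fraction of each cluster.

The new ingredient is an elementary rounding lemma. In any convex set of distributions on tuples that contains an i.i.d. distribution, it finds one in which *every* conditional marginal is close to the same vector. Finding a cluster then becomes as easy as verifying one, and verification needs little more than Markov's inequality. The proof uses no pseudo-distributions, no partial clustering, and no bound on the ratios of the component variances.

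## 1 Introduction

Efficient estimators that tolerate adversarial outliers in high dimension were first found for the mean and covariance of a single Gaussian [DKK+16, LRV16], and soon afterwards for separated spherical mixtures [HL18, KSS18]. Mixtures with arbitrary covariances are harder, since two components may differ only in their variance along one unknown direction. Bakshi and Kothari [BK20] and, independently, Diakonikolas, Hopkins, Kane and Karmalkar [DHKK20] gave robust clustering algorithms that assume only separation in total variation (TV) distance.

**Techniques.** The statistical reason that clustering is possible is simple. An anti-concentrated set of points on which quadratic forms have bounded variance cannot overlap two separated clusters. Most of the work in [BK20] goes into proving this for a relaxed solution, which behaves like an average of many sets whose variances may have very different scales. That requires threshold polynomials, a sum-of-squares degree that grows with the ratio of the scales, and a recursive partial clustering to remove that dependence.

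We round first and reason afterwards. Our rounding lemma produces a relaxed solution that behaves like a single set under every conditioning. The statistical argument then applies directly, at all scales and in the presence of outliers.

### 1.1 Our Results

Throughout, $d\ge2$, $\eta\in(0,1)$, and $[n]=C_1\cup\dots\cup C_k$ is an unknown partition into clusters of size $N=n/k$. The points $x_1,\dots,x_n\in\mathbb R^d$ are independent, with $x_i\sim\mathcal D_r$ for $i\in C_r$. An adversary inspects them and replaces at most $\epsilon n$ of them. The algorithm receives $k,\epsilon,\eta$ and the resulting *$\epsilon$-corruption* $y_1,\dots,y_n$.

**Theorem 1.1 (Outlier-robust clustering of Gaussian mixtures).** *Let $\mathcal D_1,\dots,\mathcal D_k$ be Gaussians with pairwise TV distance at least $1-\exp(-\mathrm{poly}(k/\eta))$, and let $n\ge d^{\mathrm{poly}(k/\eta)}$. There is an algorithm that runs in time $n^{\mathrm{poly}(k/\eta)}$ and, with probability at least $0.99$ over the sample, outputs a partition $\hat C_1,\dots,\hat C_k$ of $[n]$ such that, after relabeling,*
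$$\min_{r\le k}\frac{|\hat C_r\cap C_r|}{|C_r|}\ \ge\ 1-O(k\epsilon)-\eta .$$

This implies the main result of [BK20] (their Theorem 1.1), where the error is $O(k^{2k})(\epsilon+\eta)$. The covariances may be singular.

**Clustering reasonable distributions.** Let $\mathcal D_r$ have mean $\mu_r$ and covariance $\Sigma_r$. For a vector $v$ and a symmetric matrix $Q$, put
$$\sigma_r(v)=v^\top\Sigma_rv,\qquad \|Q\|_r^2=\operatorname{tr}(Q\Sigma_rQ\Sigma_r),\qquad Q(x)=x^\top Qx .$$

**Definition 1.2 (Separation).** Let $\Delta\ge1$. Components $r,r'$ are *$\Delta$-close* if, for all $v$ and $Q$,
$$\sigma_{r'}(v)\le\Delta\,\sigma_r(v),\qquad \langle v,\mu_r-\mu_{r'}\rangle^2\le\Delta\,\sigma_r(v),\qquad |\operatorname{tr}(Q\Sigma_r)-\operatorname{tr}(Q\Sigma_{r'})|\le\Delta\|Q\|_r,$$
and the same holds with $r,r'$ exchanged. Otherwise they are *$\Delta$-separated*.

These inequalities rule out, respectively, spectral, mean and relative Frobenius separation with parameter $\Delta^2$ in the sense of [BK20, Definition 1.3]. For the last, note that on the common range of the covariances, $M=\Sigma_r^{\dagger/2}\Sigma_{r'}\Sigma_r^{\dagger/2}$ satisfies $\|M-I\|_F\le\Delta\le\Delta^2\|M\|_{op}$.

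For polynomials $f,g$ in $v$, we write $f\preceq g$ if $g-f$ is a sum of squares (SoS).

**Definition 1.3 (Reasonable distributions).** Fix a constant $C\ge2$ and a function $t(\delta)\le\mathrm{poly}(1/\delta)$ with positive integer values. Let $x$ have mean $0$ and covariance $I$, and let $z=(x^{(1)}-x^{(2)}+x^{(3)}-x^{(4)})/2$ for independent copies of $x$. The law of $x$, and each of its affine images, is *reasonable* if the following hold.

1. *Certifiable anti-concentration.* For every $\delta\in(0,1)$ and $t=t(\delta)$, there are SoS forms $F_z(v)$ of degree $2t$, one for each value of $z$, with
$$\|v\|^{2t}\preceq F_z+(\langle v,z\rangle/\delta)^{2t},\qquad \mathbb E\,F_z\preceq C\delta\|v\|^{2t}.$$
2. *Bounded variance.* $\operatorname{Var}Q(x)\le C\|Q\|_F^2$ for all symmetric $Q$.
3. *Bounded moments.* $\mathbb E\langle v,x\rangle^8\le C\|v\|^8$ for all $v$.

Up to the value of $C$, this includes the reasonable distributions of [BK20, Definition 2.1]. There $F_z$ is the square of a homogenized univariate polynomial, and item 3 follows from their hypercontractivity assumption with $Q=vv^\top$.

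**Theorem 1.4 (Outlier-robust clustering of separated mixtures).** *The conclusion of Theorem 1.1 holds, with the same sample and time bounds, for reasonable distributions that are pairwise $\Delta$-separated with $\Delta\ge\mathrm{poly}(k/\eta)$.*

This implies the general theorem of [BK20], which asks for $\Delta\ge\mathrm{poly}(k/\eta)^k$.

### 1.2 Related Works

The closest later work is by Ivkov and Kothari [IK22]. For Gaussians with arbitrary weights, they obtain bounds that specialize to $d^{\mathrm{poly}(k)}$ samples and error $O(k\epsilon)$. They first develop list-decodable covariance estimation, and then sketch how to combine it with the partial clustering and verification steps of [BK20]. The spectral algorithm of [DKLPP23] handles relative Frobenius separation, and relies on the machinery of [BDJ+22] to learn a general mixture. Faster algorithms for centered or identical-covariance mixtures appear in [ABBKS24], and quasi-polynomial algorithms for further distributions in [BKRTV24].

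Several of our ideas are borrowed. The three kinds of separation, the comparison of variances used to exclude them, and the observation that verifying a cluster avoids the problem of scales come from [BK20]. Certifiable anti-concentration is due to [KKK19, RY20], and a formulation without a fixed approximating polynomial appears in [BKRTV24]. Our rounding lemma is a worst-case counterpart of rounding by conditioning [BRS11, BKS14], which gives near-independence on average. Its potential function is the one used for the perceptron [Nov62] and for weak regularity [FK99]. Our contribution is this lemma, the convex program to which we apply it, and the resulting proof.

## 2 Overview

**Setup.** We search for a probability distribution $\nu$ on sequences of $m=\mathrm{poly}(k/\eta)$ indices. The intended solution draws all indices independently from the uncorrupted part of one cluster. Taking differences of the corresponding points gives centered vectors $z_0,\dots,z_{L+1}$. In the intended solution, the expectation of $W=\prod_{j=1}^L\langle v,z_j\rangle^2$ is the $L$-th power of the variance along $v$. This expectation is linear in $\nu$, so anti-concentration becomes a convex constraint on $\nu$. Roughly, for a small $\beta$ and a large $\lambda$, it says that
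$$\mathbb E\big[W\cdot\mathbf 1(|\langle v,z_{L+1}\rangle|\le1/\lambda)\big]\le\tfrac\beta2\,\mathbb E[W]+1\qquad\text{for all }v. \tag{2.1}$$

**Steady solutions see one cluster.** Call $\nu$ *steady* if the law of the next index is nearly the same whatever the earlier indices were. Suppose that a steady $\nu$ gives noticeable mass to cluster $r$, and scale $v$ so that $\sigma_r(v)\ll1/\lambda^2$. Then the indicator in (2.1) equals $1$ with probability at least $\beta$, whatever the value of $W$. Hence $\mathbb E[W]\le2/\beta$.

So in every direction, the variance of $\nu$ is at most a bounded multiple of the variance of *any* cluster that $\nu$ meets. The other clusters and the outliers do not enter this argument. On the other hand, meeting two separated clusters would force some linear or quadratic form to have large variance.

**Finding a steady solution.** Near-independence on average would not suffice, because $W$ is unbounded and its mass can sit on very rare sequences. Instead we keep a guess $\pi$ for the law of one index, and look for a solution whose conditional laws are all close to $\pi$. If there is none, one of the conditional laws of the best solution points from $\pi$ toward the true cluster. We try a short step toward each of them. There are at most $n^m$ choices per step, and $\mathrm{poly}(k/\eta)$ correct steps suffice.

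## 3 Preliminaries

We count operations on real numbers and treat semidefinite programs as solvable in polynomial time, suppressing numerical precision as is customary (see [IK22] for a discussion). Requiring a polynomial of degree $2L$ in $v\in\mathbb R^d$ to be SoS is a semidefinite constraint of size $d^{O(L)}$ on its coefficients. Sums, averages and products of SoS polynomials are SoS, and so are nonnegative quadratic forms.

**Fact 3.1.** *If $R(a,b)$ is a homogeneous polynomial that is nonnegative for $a,b\ge0$, and $f,g$ are SoS, then $R(f,g)$ is SoS.*

*Proof.* Factor $R$ over the reals. A linear factor that changes sign in the positive quadrant has even multiplicity. So $R$ is a product of linear forms with nonnegative coefficients and nonnegative quadratic forms. Each of these maps $(f,g)$ to an SoS polynomial. ∎

**Histories.** Let $\nu$ be a distribution on $[n]^m$. A *history* is a sequence $h$ of fewer than $m$ indices, possibly empty. We write $\nu(h)$ for the probability that a draw begins with $h$, and $\nu(h\,\cdot)$ for the vector $(\nu(hi))_{i\le n}$. If $\nu(h)>0$, the law of the next index is $\nu(\cdot\mid h)=\nu(h\,\cdot)/\nu(h)$. Let $p_\nu$ be the law of the first index. We call $\nu$ *$\alpha$-steady* if
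$$\|\nu(\cdot\mid h)-p_\nu\|_1\le\alpha\qquad\text{whenever }\nu(h)>0 .$$

**Blocks.** A *block* is a tuple $e=(i_1,i_2,i_3,i_4)\in[n]^4$. We put $x_e=(x_{i_1}-x_{i_2}+x_{i_3}-x_{i_4})/2$ and define $y_e$ in the same way. Let $B$ be the set of corrupted indices. Then $G_r=C_r\setminus B$ has size at least $N'=(1-k\epsilon)N$.

## 4 Outlier-Robust Clustering of Reasonable Distributions

This section proves Theorem 1.4. We may assume $k\epsilon\le1/(800C)$, since otherwise the error bound is vacuous. We fix the parameters
$$\alpha=\frac{\eta}{20k^2},\quad \beta=\frac{\alpha^4}3,\quad \delta=\frac{\beta}{100C},\quad \lambda=\frac4\delta,\quad t=t(\delta),\quad L=t^2,\quad m=4(L+2).$$
All of them, and their reciprocals, are at most $\mathrm{poly}(k/\eta)$.

### 4.1 Algorithm

**Constraint system.** The unknown is a distribution $\nu$ on $[n]^m$. Cut a draw from $\nu$ into consecutive blocks $e_0,\dots,e_{L+1}$, and put
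$$z_j=y_{e_j},\qquad W(v)=\prod_{j=1}^L\langle v,z_j\rangle^2 .$$
For a block $f$, write $\mathbb E^f[X]=\mathbb E_\nu[X\cdot\mathbf 1(e_0=f)]$, which is linear in $\nu$. Let $\mathcal K$ be the set of $\nu$ that satisfy the following three groups of constraints.

*Subset constraints.* The distribution $\nu$ is invariant under permuting coordinates, and
$$\nu(hi)\le\nu(h)/N'\qquad\text{for all histories }h\text{ and all }i\in[n]. \tag{4.1}$$

*Anti-concentration constraints.* There are SoS forms $F_{f,e}(v)$ of degree $2L$ such that, for all blocks $f,e$,
$$\mathbb E^f\big[\big(W-(\lambda\langle v,y_e\rangle)^{2L}\big)\,\mathbf 1(e_{L+1}=e)\big]\preceq F_{f,e},\qquad \sum_{e'}F_{f,e'}\preceq\frac\beta2\,\mathbb E^f[W], \tag{4.2}$$
$$\mathbb E^f\big[\langle v,z_1\rangle^2\big]\preceq\mathbb E^f[1+W]. \tag{4.3}$$

*Bounded variance constraint.* For all symmetric $Q$,
$$\mathbb E_\nu\big(Q(z_0)-Q(z_1)\big)^2\le18C\;\mathbb E_\nu\big(z_0^\top Qz_1\big)^2. \tag{4.4}$$

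Constraint (4.4) compares two quadratic forms in $Q$, so it is a linear matrix inequality in $\nu$. Thus $\mathcal K$ is a compact convex set with a semidefinite description of size $(nd)^{O(m)}$.

The rounding uses the following convex functions of $\nu$, defined for $\pi\in\mathbb R^n$ and $\gamma=\alpha/(2\sqrt n)$:
$$g_h(\nu)=\|\nu(h\,\cdot)-\nu(h)\pi\|_2-\gamma\,\nu(h),\qquad \Phi_\pi(\nu)=\sum_h\max\{g_h(\nu),0\}^2 .$$

> **Algorithm 4.1 (Finding a steady solution).**
>
> **Given:** A compact convex set $\mathcal K'$ of distributions on $[n]^m$.
>
> **Output:** An $\alpha$-steady $\nu\in\mathcal K'$.
>
> **Operation:** Search the following tree breadth-first from the root $\pi=0$. At a node $\pi$:
> 1. Find a minimizer $\nu$ of $\Phi_\pi$ over $\mathcal K'$. If $\Phi_\pi(\nu)=0$, stop and output $\nu$.
> 2. Otherwise, for each $h$ with $g_h(\nu)>0$, create the child $\pi+\gamma u_h$, where $u_h$ is the unit vector in the direction of $\nu(\cdot\mid h)-\pi$.

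> **Algorithm 4.2 (Outlier-robust clustering).**
>
> **Given:** An $\epsilon$-corruption $y_1,\dots,y_n$.
>
> **Output:** A partition $\hat C_1,\dots,\hat C_k$ of $[n]$.
>
> **Operation:** For $j=1,\dots,k$:
> 1. Run Algorithm 4.1 on $\mathcal K_j=\{\nu\in\mathcal K:\ p_\nu(T_1\cup\dots\cup T_{j-1})\le1/2\}$ to obtain $\nu$.
> 2. Let $T_j=\{i:\ p_\nu(i)\ge1/(2N')\}$ and $\hat C_j=T_j\setminus(T_1\cup\dots\cup T_{j-1})$.
>
> Assign any remaining indices arbitrarily.

**Analysis of the algorithm.** We first record what is needed from the uncorrupted sample.

**Definition 4.3 (Good sample).** The sample is *good* if the following hold for every $r$, $v$ and symmetric $Q$, with $i$ uniform in $C_r$ and $e$ uniform in $C_r^4$.

- **(G1)** $\mathbb E_i\langle v,x_i-\mu_r\rangle^2\le2\sigma_r(v)$ and $|\mathbb E_e\langle v,x_e\rangle^2-\sigma_r(v)|\le\sigma_r(v)/10$.
- **(G2)** $\mathbb E_e\big(Q(x_e)-\operatorname{tr}(Q\Sigma_r)\big)^2\le2C\|Q\|_r^2$.
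- **(G3)** There are SoS forms $F_e$ of degree $2t$ with $\sigma_r^t\preceq F_e+(\langle v,x_e\rangle/\delta)^{2t}$ and $\mathbb E_eF_e\preceq3C\delta\,\sigma_r^t$.

**Lemma 4.4 (Typical samples are good).** *If $n\ge d^{\mathrm{poly}(k/\eta)}$, the sample is good with probability at least $0.99$.*

This is a second moment computation, given in Appendix B. The analysis rests on three further lemmas.

**Lemma 4.5 (Rounding).** *If $\mathcal K'$ contains an i.i.d. distribution $\pi_*^{\otimes m}$, then Algorithm 4.1 stops at depth at most $\|\pi_*\|_2^2/\gamma^2$ and outputs an $\alpha$-steady $\nu\in\mathcal K'$.*

**Lemma 4.6 (Feasibility).** *If the sample is good, then $\mathcal K$ contains the uniform distribution on $G_r^m$ for every $r$.*

**Lemma 4.7 (Simultaneous intersection bound).** *Suppose that the sample is good and $\nu\in\mathcal K$ is $\alpha$-steady. Call $r$ heavy if $p_\nu(G_r)\ge2\alpha$. Then any two heavy components are $\mathrm{poly}(k/\eta)$-close.*

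*Proof of Theorem 1.4.* Assume that the sample is good and that $\Delta$ exceeds the bound in Lemma 4.7. We show by induction on $j$ that there are distinct $r_1,r_2,\dots$ such that $U_j=G_{r_j}\cup B$ satisfies
$$|T_j\setminus U_j|\le4k\alpha N,\qquad |U_j\setminus T_j|\le4k(\epsilon+\alpha)N. \tag{4.5}$$

Take any $r\notin\{r_1,\dots,r_{j-1}\}$, and let $\pi_*$ be uniform on $G_r$. By (4.5), the earlier sets $T_l$ contain at most $4k^2\alpha N\le N'/2$ indices of $G_r$ in total. So $\pi_*^{\otimes m}\in\mathcal K_j$ by Lemma 4.6. By Lemma 4.5, the search finds an $\alpha$-steady $\nu\in\mathcal K_j$ at depth at most $4n/(\alpha^2N')=O(k/\alpha^2)$.

Write $p=p_\nu$. By Lemma 4.7 at most one component is heavy, so there is an $r_j$ with $p(U_j)\ge1-2k\alpha$. Every index of $T_j$ has mass at least $1/(2N')$, which gives the first bound in (4.5). For the second, (4.1) gives $p(i)\le1/N'$ for all $i$, and hence
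$$\frac{|U_j\setminus T_j|}{2N'}\le\sum_{i\in U_j}\Big(\frac1{N'}-p(i)\Big)\le\frac{N+\epsilon n}{N'}-1+2k\alpha\le\frac{2k(\epsilon+\alpha)N}{N'} .$$
If $r_j=r_l$ for some $l<j$, then (4.5) gives $p(T_l)\ge1-2k\alpha-5k(\epsilon+\alpha)>1/2$, contradicting $\nu\in\mathcal K_j$. This completes the induction.

By (4.5),
$$|\hat C_j\cap G_{r_j}|\ge N'-4k(\epsilon+\alpha)N-(k-1)\,4k\alpha N\ge(1-5k\epsilon-\eta)N .$$
Finally, each node of the search tree has at most $n^m$ children. So the algorithm solves $n^{O(mk/\alpha^2)}$ semidefinite programs of size $(nd)^{O(m)}$, in total time $n^{\mathrm{poly}(k/\eta)}$. ∎

### 4.2 Rounding to a Steady Solution

*Proof of Lemma 4.5.* If $\Phi_\pi(\nu)=0$, then every conditional law $\nu(\cdot\mid h)$, including $p_\nu$, is within $\gamma$ of $\pi$ in $\ell_2$. Any two are therefore within $2\gamma\sqrt n=\alpha$ in $\ell_1$, so the output is $\alpha$-steady.

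Now consider a node $\pi$ whose minimizer $\nu$ has $\Phi_\pi(\nu)>0$, and put $\nu_*=\pi_*^{\otimes m}$. Terms of $\Phi_\pi$ with $g_h(\nu)\le0$ have derivative zero at $\nu$. If $g_h(\nu)>0$, then $g_h$ is differentiable at $\nu$, and its derivative is the linear map
$$\ell_h(\nu')=\langle u_h,\ \nu'(h\,\cdot)-\nu'(h)\pi\rangle-\gamma\,\nu'(h).$$
Note that $\ell_h(\nu)=g_h(\nu)$. Since $\nu$ is a minimizer, the derivative of $\Phi_\pi$ in the direction $\nu_*-\nu$ is nonnegative:
$$\sum_{h:\ g_h(\nu)>0}2g_h(\nu)\big(\ell_h(\nu_*)-g_h(\nu)\big)\ge0 .$$
So some $h$ in this sum has $\ell_h(\nu_*)>0$. Because $\nu_*$ is i.i.d., $\ell_h(\nu_*)=\nu_*(h)\big(\langle u_h,\pi_*-\pi\rangle-\gamma\big)$. Thus $\langle u_h,\pi_*-\pi\rangle>\gamma$, and the corresponding child satisfies
$$\|\pi_*-(\pi+\gamma u_h)\|_2^2<\|\pi_*-\pi\|_2^2-\gamma^2 .$$
Starting from $\pi=0$, such a step can be taken at most $\|\pi_*\|_2^2/\gamma^2$ times. ∎

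### 4.3 Intersection Bounds from Separation

We now prove Lemma 4.7. Fix a good sample and an $\alpha$-steady $\nu\in\mathcal K$. Steadiness is used only in the next lemma.

**Lemma 4.8 (Hitting typical blocks).** *Let $r_1,\dots,r_4$ be heavy, not necessarily distinct, and let $S$ contain all but a $\beta$ fraction of $C_{r_1}\times\dots\times C_{r_4}$. Conditioned on any values of the earlier blocks, with probability at least $\beta$ we have $e_j\in S$ and $z_j=x_{e_j}$.*

*Proof.* After any history, the next index lies in a given heavy $G_r$ with probability at least $\alpha$. So $e_j\in G_{r_1}\times\dots\times G_{r_4}$ with probability at least $\alpha^4=3\beta$. By (4.1), the blocks of this product that lie outside $S$ have total probability at most $\beta(N/N')^4\le2\beta$. ∎

**Lemma 4.9 (Upper bound on the variance).** *Let $r$ be heavy and $K=6\lambda^2/\beta^2$. For every $v$ and every block $f$ with $\nu(f)>0$,*
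$$\mathbb E_\nu\big[\langle v,z_1\rangle^2\mid e_0=f\big]\le K\sigma_r(v).$$

*Proof.* By scaling $v$, it suffices to bound the left side by $3/\beta$ whenever $\sigma_r(v)\le\beta/(2\lambda^2)$. For such $v$, (G1) and Markov's inequality give $|\lambda\langle v,x_e\rangle|\le1$ for all but a $\beta$ fraction of $e\in C_r^4$. Let $S=\{e:|\lambda\langle v,y_e\rangle|\le1\}$. Then
$$\beta\,\mathbb E^f[W]\ \le\ \mathbb E^f[W\cdot\mathbf 1(e_{L+1}\in S)]\ \le\ \nu(f)+\frac\beta2\,\mathbb E^f[W].$$
The first inequality is Lemma 4.8, since $W\ge0$ is determined by the blocks before $e_{L+1}$. The second is (4.2), summed over $e\in S$. Hence $\mathbb E_\nu[W\mid e_0=f]\le2/\beta$, and (4.3) gives the bound $1+2/\beta\le3/\beta$. ∎

*Proof of Lemma 4.7.* Let $r,r'$ be heavy. By symmetry it suffices to prove the three inequalities displayed in Definition 1.2. We will twice use the following observation. If a number $a$ and a random variable $X$ satisfy $|a-X|\le b$ with probability at least $\rho$, then
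$$|a|\le b+\sqrt{\mathbb E[X^2]/\rho}. \tag{4.6}$$

**Spectral closeness.** Suppose $\sigma_{r'}(v)>0$. By (G3), a block $e\in C_{r'}^4$ with $\langle v,x_e\rangle^2<\delta^2\sigma_{r'}(v)/2$ has $F_e(v)\ge\sigma_{r'}(v)^t/2$. By Markov's inequality, at most a $6C\delta\le\beta$ fraction of blocks are of this kind. Lemmas 4.8 and 4.9 now give
$$\beta\delta^2\sigma_{r'}(v)/2\le\mathbb E_\nu\langle v,z_1\rangle^2\le K\sigma_r(v).$$
So $\Sigma_{r'}\preceq K'\Sigma_r$ for $K'=2K/(\beta\delta^2)$. In particular, $\|Q\|_{r'}\le K'\|Q\|_r$ for all $Q$.

**Mean closeness.** Let $a=\langle v,\mu_r-\mu_{r'}\rangle$. By (G1), the average of $(\langle v,x_e\rangle-a)^2$ over $e\in C_r\times C_{r'}\times C_r\times C_{r'}$ is at most $4\sigma_r(v)+4\sigma_{r'}(v)\le8K'\sigma_r(v)$. By Markov's inequality and Lemma 4.8, $(\langle v,z_1\rangle-a)^2\le8K'\sigma_r(v)/\beta$ with probability at least $\beta$. Then (4.6) and Lemma 4.9 give
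$$|a|\le\big(\sqrt{8K'}+\sqrt K\big)\sqrt{\sigma_r(v)/\beta}.$$

**Relative Frobenius closeness.** Once $e_0$ is fixed, $Qz_0$ is a fixed vector, so Lemma 4.9 applies with $v=Qz_0$. Also $z_0$ has the same law as $z_1$, so $\mathbb E_\nu[z_0z_0^\top]\preceq K\Sigma_r$. Therefore
$$\mathbb E_\nu(z_0^\top Qz_1)^2\le K\,\mathbb E_\nu\big[z_0^\top Q\Sigma_rQz_0\big]\le K^2\|Q\|_r^2 .$$
By (4.4), $X=Q(z_0)-Q(z_1)$ satisfies $\mathbb E_\nu X^2\le18CK^2\|Q\|_r^2$.

Now use (G2), Markov's inequality, and Lemma 4.8, first for $e_0$ and then for $e_1$. With probability at least $\beta^2$, both
$$|Q(z_0)-\operatorname{tr}(Q\Sigma_r)|\le\sqrt{2C/\beta}\,\|Q\|_r\quad\text{and}\quad|Q(z_1)-\operatorname{tr}(Q\Sigma_{r'})|\le\sqrt{2C/\beta}\,\|Q\|_{r'} .$$
By (4.6),
$$|\operatorname{tr}(Q\Sigma_r)-\operatorname{tr}(Q\Sigma_{r'})|\le\Big(2K'\sqrt{2C/\beta}+\sqrt{18C}\,K/\beta\Big)\|Q\|_r .$$

The factors in all three bounds are $\mathrm{poly}(k/\eta)$. ∎

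### 4.4 Feasibility of the True Clusters

The only point that needs care is that deleting the corrupted indices changes the covariance of a cluster. We adjust the certificate (G3) to the new covariance.

*Proof of Lemma 4.6.* Let $\nu$ be uniform on $G_r^m$. The subset constraints hold because $|G_r|\ge N'$. The blocks are independent and uniform on $G_r^4$, which omits at most a $4k\epsilon$ fraction of $C_r^4$. So an average of nonnegative terms at most doubles on passing from $C_r^4$ to $G_r^4$. The same holds for SoS terms in the order $\preceq$.

Write $\sigma=\sigma_r(v)$ and $s=\mathbb E_\nu\langle v,z_1\rangle^2$, so that $\mathbb E^f[W]=\nu(f)s^L$. Apply (G1), and bound the contribution of the omitted blocks by Cauchy–Schwarz and (G2) with $Q=vv^\top$. This gives
$$|s-\sigma|\le\frac{1/10+\sqrt{8Ck\epsilon}}{1-4k\epsilon}\,\sigma\le\frac\sigma3 . \tag{4.7}$$

By (G2), the left side of (4.4) is $2\operatorname{Var}Q(z_0)\le8C\|Q\|_r^2$. By (4.7), $\mathbb E_\nu(z_0^\top Qz_1)^2\ge\frac49\|Q\|_r^2$. So (4.4) holds. Constraint (4.3) reads $s\preceq1+s^L$, which is Fact 3.1 for $R=a^L+b^L-a^{L-1}b$ and the pair $(1,s)$.

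For (4.2), consider the following homogeneous polynomial in $s$ and $\sigma$:
$$H=\Big(\frac{s^t-(s-\sigma)^t}{\sigma}\Big)^t,\qquad\text{so that}\qquad H\sigma^t=s^L\big(1-(1-\sigma/s)^t\big)^t .$$
Positive numbers $s,\sigma$ obeying (4.7) have $\frac34\le\sigma/s\le\frac32$. The last factor then lies between $(1-2^{-t})^t\ge\frac12$ and $(1+2^{-t})^t\le2$. So Fact 3.1, applied to the nonnegative quadratic forms $s-\frac23\sigma$ and $\frac43\sigma-s$, gives
$$\tfrac12s^L\preceq H\sigma^t\preceq2s^L,\qquad 0\preceq H\preceq3^ts^{L-t}.$$
Let $e\in G_r^4$ and $q=(\langle v,x_e\rangle/\delta)^2$. Multiplying (G3) by $2H$ gives
$$s^L\ \preceq\ 2HF_e+2(3q)^ts^{L-t}\ \preceq\ 2HF_e+\tfrac12\big(s^L+(12q)^L\big).$$
The last step is Fact 3.1 for the pair $(s,q)$, since $2(3q)^ts^{L-t}\le\frac12\max\{s,12q\}^L$ for nonnegative numbers. As $\lambda^2\ge12/\delta^2$, we conclude that
$$s^L-(\lambda\langle v,x_e\rangle)^{2L}\preceq4HF_e,\qquad \mathbb E_{e\in G_r^4}[4HF_e]\preceq24C\delta\,H\sigma^t\preceq\frac\beta2s^L .$$
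Thus (4.2) holds with $F_{f,e}=4HF_e/|G_r|^8$ for $f,e\in G_r^4$, and $F_{f,e}=0$ otherwise. ∎

## 5 Gaussians are Reasonable

Certifiable anti-concentration of Gaussians was shown in [KKK19, RY20]. We include a direct proof.

**Lemma 5.1.** *Gaussians are reasonable, with $C=105$ and $t(\delta)=O(1/\delta^2)$.*

*Proof.* For $x\sim\mathcal N(0,I)$ we have $\operatorname{Var}Q(x)=2\|Q\|_F^2$, $\mathbb E\langle v,x\rangle^8=105\|v\|^8$, and $z\sim\mathcal N(0,I)$. Let
$$\varphi(u)=\Big(\frac{\sin(u/\delta)}{u/\delta}\Big)^2=\mathbb E\cos(\xi u),$$
where $\xi$ is the sum of two independent uniform variables on $[-1/\delta,1/\delta]$. Then $\varphi\ge0$ everywhere, $\varphi\ge1/2$ on $[-\delta,\delta]$, and $\int\varphi=\pi\delta$.

Let $t$ be the least even integer with $t\ge11/\delta^2$, and let $P$ be the Taylor polynomial of $\varphi$ of degree $2t$. The Taylor polynomials of the cosine bound it alternately from above and below, so
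$$\varphi(u)\le P(u)\le\varphi(u)+\frac{(2u/\delta)^{2t}}{(2t)!}\qquad\text{for all real }u .$$
Hence $P\ge0$ and $2P(u)+(u/\delta)^{2t}\ge1$. For $g\sim\mathcal N(0,1)$,
$$\mathbb E\,P(g)\le\frac{\pi\delta}{\sqrt{2\pi}}+\frac{(2/\delta^2)^t}{t!}\le1.3\,\delta+2^{-t}\le3\delta .$$
Put $F_z=2\|v\|^{2t}P(\langle v,z\rangle/\|v\|)$. Since $P$ is even, this is a homogeneous polynomial in $\|v\|^2$ and $\langle v,z\rangle^2$. By Fact 3.1, $F_z$ is SoS and $\|v\|^{2t}\preceq F_z+(\langle v,z\rangle/\delta)^{2t}$. Finally, $\mathbb E F_z=2\,\mathbb E[P(g)]\,\|v\|^{2t}\preceq6\delta\|v\|^{2t}$. ∎

*Proof of Theorem 1.1.* Let $\Delta=\mathrm{poly}(k/\eta)$ be as in Theorem 1.4. By Proposition A.1, Gaussians at TV distance greater than $1-\frac12\exp(-\Delta^3)$ are $\Delta$-separated. They are reasonable by Lemma 5.1, so Theorem 1.4 applies. ∎

## Appendix A. Total Variation and Parameter Distance for Gaussians

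The following is a variant of [BK20, Proposition A.1].

**Proposition A.1.** *Two $\Delta$-close Gaussians have TV distance at most $1-\frac12\exp(-\Delta^3)$.*

*Proof.* Spectral and mean closeness imply that the two Gaussians are supported on the same affine subspace. Choose coordinates on it in which they are $\mathcal N(0,I)$ and $\mathcal N(\mu,\operatorname{diag}(\theta_i))$. Closeness gives $\theta_i\ge1/\Delta$, $\|\mu\|^2\le\Delta$, and $\sum_i(\theta_i-1)^2\le\Delta^2$. Since $\ln\theta\ge1-1/\theta$, the Kullback–Leibler divergence of the second from the first is
$$\mathrm{KL}=\frac12\Big(\|\mu\|^2+\sum_i(\theta_i-1-\ln\theta_i)\Big)\le\frac12\Big(\Delta+\sum_i\frac{(\theta_i-1)^2}{\theta_i}\Big)\le\Delta^3 .$$
The Bretagnolle–Huber inequality [BH79] gives $d_{TV}\le1-\frac12e^{-\mathrm{KL}}$ for any two distributions. ∎

## Appendix B. Typical Samples are Good

Write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$.

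**Fact B.1.** *Let $F$ be a form of degree $2t$ on $\mathbb R^d$. Then $F\preceq\|F\|_1\|v\|^{2t}$. If $F$ is SoS, then also $\|F\|_1\le d^t\,\mathbb E F(g)$ for $g\sim\mathcal N(0,I)$.*

*Proof.* For monomials $a,b$ of degree $t$ we have $\pm ab\preceq(a^2+b^2)/2\preceq\|v\|^{2t}$, which gives the first claim. For the second, it suffices to treat $F=R^2$ with $R=\sum_Jc_Jv^J$ homogeneous of degree $t$. The degree-$t$ coefficients of $R$ in the orthonormal Hermite basis are $c_J\sqrt{J!}$. Hence $\|R^2\|_1\le\|R\|_1^2\le d^t\sum_Jc_J^2\le d^t\,\mathbb E R(g)^2$. ∎

*Proof of Lemma 4.4.* Suppose that $\mathcal D_r$ is the law of $\mu_r+Ax$. The substitutions $v\mapsto A^\top v$ and $Q\mapsto A^\top QA$ reduce (G1)–(G3) for this component to the case $\mu_r=0$, $\Sigma_r=I$.

We first make the certificates bounded. Let $M=d^t\,\mathbb E\|g\|^{2t}=(dt)^{O(t)}$. Fact B.1 gives $\mathbb E\|F_z\|_1\le C\delta M$, so $\|F_z\|_1>M$ with probability at most $C\delta$. Whenever this happens, replace $F_z$ by $\|v\|^{2t}$. The pointwise inequality in Definition 1.3 still holds, and now $\|F_z\|_1\le M$ and $\mathbb E F_z\preceq2C\delta\|v\|^{2t}$. Take $F_e=F_{x_e}$.

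Next, $\mathbb E\langle v,x\rangle^2=\mathbb E\langle v,z\rangle^2=\|v\|^2$. Expanding $Q(z)$ into uncorrelated terms gives
$$\mathbb E\big(Q(z)-\operatorname{tr}Q\big)^2=\tfrac14\operatorname{Var}Q(x)+\tfrac32\|Q\|_F^2\le C\|Q\|_F^2 .$$
Each of the four averages in (G1)–(G3) is a form in $v$ or in the entries of $Q$. By Fact B.1, it suffices that each is within $\delta$ of its population version in $\|\cdot\|_1$.

Each form has $d^{O(t)}$ coefficients. Each coefficient is an average, over points or over blocks, of random variables with second moment $O(M^2)$. This follows from the truncation for (G3), and from the eighth moment bound for (G1) and (G2). Expand the squared deviation of this average from its population value as an average over pairs of points or blocks. Pairs whose indices are all distinct contribute zero in expectation, and the others form an $O(1/N)$ fraction of all pairs.

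So each form has expected error at most $d^{O(t)}M/\sqrt N$ in $\|\cdot\|_1$. By Markov's inequality, all $4k$ errors are at most $\delta$ with probability at least $0.99$ once $N\ge(k/\delta)^2(dt)^{O(t)}$. This holds for $n\ge d^{\mathrm{poly}(k/\eta)}$. ∎
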